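# Takeovers in linear resource sharing programs: the probability that a new agent evicts the incumbents

Claude

*Autonomous unpublished manuscript*

**Abstract—** A linear program shares $p$ resources among $m$ agents drawn independently from an unknown population. We assume that its solution is almost surely unique and nondegenerate. A new agent is known to change this solution with probability at most of order $p/m$. We ask how likely it is that the new agent takes the system over, meaning that it obtains a share and at most $s$ of the agents served so far keep one. On average this probability is at most $(s+1)/(m+1)$, whatever the number of resources. With confidence $1-\beta\ge 1/2$ it is at most an absolute constant times

$$\frac{s+1+\sqrt{p\ln(1/\beta)}+\ln(1/\beta)}{m}.$$

The square root cannot be removed. For $s<p$, $\beta\le\min\{1/p,1/2\}$ and every sufficiently large $m$, we construct a population, with many decision variables per agent, that attains this bound up to an absolute constant. This holds even for $s=0$, where every incumbent is evicted.

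## I. INTRODUCTION

Linear programs with budget constraints are a basic model for dividing a common resource, for instance in demand side management [1] and electric vehicle charging [2]. When such a system is open to new participants, each arrival may force the operator to revise the allocation.

Falsone, Margellos, Garatti and Prandini [3] bounded the probability of a revision by applying the scenario theory of [4] to the dual program. With $m$ random agents and $p$ resources, this probability is $O((p+\ln(1/\beta))/m)$ with confidence $1-\beta$. In [5] the model was extended to agents with upper limits, and the wait-and-judge theory [6], [7] was used to show that the probability is close to the fraction of active agents. Recent work gives exact and sharp forms of the relation between risk and complexity [8], [9].

These results treat all revisions alike. However, a newcomer may replace a single incumbent, or it may team up with idle agents and replace all of them. To our knowledge, the probability of such a takeover has not been studied. The results above bound it only by the probability of an arbitrary revision, which is about $p/m$ when $p$ agents are active.

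We study this probability for programs with a unique and nondegenerate solution. Its mean obeys a bound that does not involve $p$. One might then expect a high-confidence bound that does not involve $p$ either, but this is false: the correct dependence is $\sqrt p$. We prove an explicit upper bound for all $m$. We also prove a matching lower bound for large $m$ and agents with many variables, outside a window of confidence levels specified in Theorem 3.

The upper bound rests on the following observation. A newcomer that evicts $D$ incumbents also shuts out a fraction of about $D/m$ of the population that would otherwise have been admitted, and every agent it shuts out is weaker than itself. Hence only the strongest candidates can take the system over. The lower bound encodes a critical percolation model in the dual program.

Several tools come from earlier work. The one-arrival case of Proposition 2 is essentially the ordering of basis elements used to analyse randomized simplex algorithms [10], [11], and we turn it into a probability by exchangeability, as in [12]. Proposition 3 is a version of the bounds of [6], [7], proved by their comparison of sample sizes. The use of critical percolation on a layered graph is inspired by the Boolean functions of Benjamini, Schramm and Wilson [13].

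Section II formulates the problem, and Section III collects deterministic facts. Section IV proves the upper bounds, Section V constructs worst-case populations, and Section VI lists what remains open.

## II. PROBLEM STATEMENT

We use the model of [3]. Agent $i$ is a tuple $\delta_i=(n_i,c_i,A_i)$ with $c_i\in\mathbb R^{n_i}$ and $A_i\in\mathbb R^{p\times n_i}$. The tuples are drawn independently from a probability space $(\Delta,\mathcal D,\mathbb P)$, and $b\in\mathbb R^p$ is fixed. For a finite pool $S$ of agents, consider

$$\mathcal P_S:\quad J(S)=\min_{x_i\ge0}\ \sum_{i\in S}c_i^\top x_i\quad\text{subject to}\quad\sum_{i\in S}A_ix_i=b. \tag{1}$$

Its dual maximizes $-\lambda^\top b$ subject to $c_i^\top+\lambda^\top A_i\ge0$ for all $i\in S$. We write $[m]=\{1,\dots,m\}$, and $S+\delta$ for the pool $S$ enlarged by the agent $\delta$.

*Assumption 1:* For every $m\ge1$, the program $\mathcal P_{[m]}$ almost surely has exactly one minimizer. □

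*Assumption 2:* For every $m\ge1$, this minimizer almost surely has exactly $p$ positive entries. □

Assumption 1 is that of [3]. Assumption 2 is the usual nondegeneracy condition, a form of which is also imposed in [5]. Section V-E shows that our upper bounds fail without it.

Let $I(S)$ be the set of *incumbents* of $S$, that is, the agents with $x_i\neq0$ at the optimum. Then $|I(S)|\le p$. Let $\lambda(S)$ be the dual solution determined by the optimal basis, and let

$$\mathcal V(S)=\{(\bar n,\bar c,\bar A)\in\Delta:\ \bar c^\top+\lambda(S)^\top\bar A\not\ge0\}.$$

By Proposition 1 below, these are the agents that would obtain a share on joining $S$. We set $J(\emptyset)=+\infty$, $I(\emptyset)=\emptyset$ and $\mathcal V(\emptyset)=\Delta$.

Fix an integer $s$ with $0\le s<p$, and write $\sigma=s+1$ throughout. The agents that *take over* $S$ form the set

$$\mathcal T_s(S)=\{\delta\in\mathcal V(S):\ |I(S)\cap I(S+\delta)|\le s\}.$$

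Define

$$V_m=\mathbb P\{\mathcal V([m])\},\qquad W_{m,s}=\mathbb P\{\mathcal T_s([m])\}. \tag{2}$$

Both are random variables, since they depend on the first $m$ agents. The quantity studied in [3] is $V_m=W_{m,p-1}$. At the other extreme, $W_{m,0}$ is the probability that the next agent evicts every incumbent. We seek bounds on $W_{m,s}$ that hold for all populations satisfying Assumptions 1 and 2.

## III. DETERMINISTIC RESULTS

Call a finite pool *regular* if each of its nonempty subpools has a unique minimizer, with exactly $p$ positive entries. Under Assumptions 1 and 2, random pools are almost surely regular.

### A. When the solution is unchanged

*Proposition 1:* Let $T$ be regular and $S\subseteq T$. No agent of $S$ lies in $\mathcal V(S)$. Moreover, the following are equivalent:

1. $J(T)=J(S)$;
2. $I(T)\subseteq S$;
3. $I(T)=I(S)$;
4. no agent of $T$ lies in $\mathcal V(S)$.

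When they hold, $\mathcal V(T)=\mathcal V(S)$. □

*Proof:* The case $S=\emptyset$ follows from our conventions. Otherwise, the solution of $\mathcal P_S$, padded with zeros, is a nondegenerate basic feasible solution of $\mathcal P_T$. Such a solution is optimal if and only if all reduced costs are nonnegative [14, Theorem 3.1]. This proves that 1 and 4 are equivalent, and the choice $T=S$ gives the first claim.

If the padded solution is optimal, it is the unique solution of $\mathcal P_T$. This gives 3 and $\lambda(T)=\lambda(S)$. Clearly 3 implies 2. Under 2, the solution of $\mathcal P_T$ is feasible for $\mathcal P_S$, which gives 1. ∎

### B. Counting takeovers in a finite pool

Say that $S\subset T$ is *overturned* if $I(S)\ne I(T)$ and $|I(S)\cap I(T)|\le s$.

*Proposition 2:* Let $T$ be a regular pool of $m+r$ agents, with $m\ge\sigma$. The fraction of its $m$-element subsets that are overturned is at most $1-\binom m\sigma/\binom{m+r}\sigma$. □

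*Proof:* Fix $G_0\subseteq I(T)$ with $\min\{\sigma,|I(T)|\}$ elements. Divide the $m$-element subsets $S$ into classes according to $S\setminus I(T)$. Within a class, $S\cap I(T)$ runs over all subsets of $I(T)$ of one size.

Consider a class with an overturned member, and let $S_1$ be its overturned member of least cost. Since $J(S_1)>J(T)=J(S_1\cup I(T))$, Proposition 1 gives an agent $g\in I(T)$ that lies in $\mathcal V(S_1)$. Put

$$G=(I(S_1)\cap I(T))\cup\{g\},$$

so that $|G|\le|G_0|$. Any member $S$ of the class that contains $G$ also contains $I(S_1)\cup\{g\}$. It therefore has $J(S)<J(S_1)$, and is not overturned.

By symmetry, at least as many members of the class contain $G$ as contain $G_0$. So in every class, the members that are not overturned are at least as numerous as those containing $G_0$. Finally, the fraction of all $m$-element subsets that contain $G_0$ is at least $\binom m\sigma/\binom{m+r}\sigma$. ∎

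The case $r=1$ shows that every regular pool $T$ satisfies

$$\big|\{j\in I(T):\ |I(T\setminus\{j\})\cap I(T)|\le s\}\big|\le\sigma. \tag{3}$$

This is trivial when $|T|\le\sigma$.

## IV. PROBABILITY OF A TAKEOVER

### A. The average bound

*Theorem 1:* Under Assumptions 1 and 2, for all $m\ge\sigma$ and $r\ge1$,

$$\mathbb P^{m+r}\big\{I([m+r])\ne I([m]),\ |I([m+r])\cap I([m])|\le s\big\}\le1-\frac{\binom m\sigma}{\binom{m+r}\sigma}. \tag{4}$$

Moreover, for all $m\ge1$,

$$\mathbb E\,W_{m,s}\le\frac{s+1}{m+1}. \tag{5}$$

□

*Proof:* By exchangeability, $[m]$ can be replaced in (4) by a uniformly random $m$-element subset of $[m+r]$, and Proposition 2 applies. In the same way, (5) follows from (3). ∎

Markov's inequality now gives $W_{m,s}\le\sigma/(\beta m)$ with confidence $1-\beta$. For small $\beta$ we need a different argument.

### B. Risk and complexity

Let $\mu$ be a probability measure. A *support rule* assigns to almost every finite i.i.d. sample $U$, regardless of its order, a subsample $\operatorname{supp}(U)$ with at most $p$ elements and a measurable set $\mathcal N(U)$. We require that, for $U'\subseteq U$,

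$$\operatorname{supp}(U)=U'\iff\operatorname{supp}(U')=U'\ \text{ and no element of }U\setminus U'\text{ lies in }\mathcal N(U'), \tag{6}$$

and that $\mathcal N(U)=\mathcal N(U')$ in this case. By Proposition 1, the pair $(I,\mathcal V)$ is a support rule. Write $k=|\operatorname{supp}(U)|$ and $v=\mu\{\mathcal N(U)\}$.

*Proposition 3:* Let $n\ge1$, $\gamma>0$ and $r=\lfloor n\gamma/p\rfloor$. For every support rule and every property $\mathcal G$ of the unordered subsample $\operatorname{supp}(U)$,

$$\mu^n\{nv\ge k+\gamma\}\le e^{-\gamma^2/(2(p+\gamma))}, \tag{7}$$

$$\mu^n\{nv\le k-\gamma,\ \mathcal G\}\le e^{1-\gamma^2/(2p)}\,\mu^{n+r}\{\mathcal G\}. \tag{8}$$

□

*Proof:* Let $\nu_k$ be the law of $v$ for a sample $U$ of size $k$, restricted to the event that $\operatorname{supp}(U)=U$ and $\mathcal G$ holds. By (6), the law of $(k,v)$ for a sample of size $n$, restricted to $\mathcal G$, is $\omega_n(k,v)\,\nu_k(dv)$, where

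$$\omega_n(k,v)=\binom nk(1-v)^{n-k}.$$

We use the inequality $\ln\frac{1-u}{1-u'}\ge u'-u$, valid for $0\le u\le u'<1$.

On the event in (8) we have $\gamma\le n$. For $1\le i\le r$ we also have $\frac k{n+i}-v\ge\frac1n(\gamma-\frac{pi}n)\ge0$. Hence

$$\ln\frac{\omega_{n+r}}{\omega_n}=\sum_{i=1}^r\ln\frac{1-v}{1-k/(n+i)}\ge\sum_{i=1}^r\frac{\gamma-pi/n}{n}\ge\frac{\gamma^2}{2p}-1.$$

The last step compares the sum from $i=0$ with an integral and uses $\gamma/n\le1$. Integrating against $\nu_k$ and summing over $k$ proves (8).

For (7), let $\mathcal G$ be always true and put $r'=\lceil n\gamma/(p+\gamma)\rceil$. On the event in (7) we have $k<n$, so $v=1$ has zero weight and can be ignored. For $0\le i<r'$ we have $n-i>np/(p+\gamma)$, and so

$$v-\frac k{n-i}\ge\frac1n\Big(\gamma-\frac{(p+\gamma)i}{n}\Big)>0.$$

In particular $k\le n-r'$, and

$$\ln\frac{\omega_{n-r'}}{\omega_n}=\sum_{i=0}^{r'-1}\ln\frac{1-k/(n-i)}{1-v}\ge\frac{\gamma^2}{2(p+\gamma)}.$$

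Integration proves (7). ∎

### C. The high-confidence bound

Fix $L>0$ and put $\gamma=\sqrt{2pL}+2L$, so that $\gamma^2\ge2L(p+\gamma)$. For a pool $S$ and a newcomer $\delta$, let

$$D=|I(S)\setminus I(S+\delta)|,\qquad Y=\mathbb P\{\mathcal V(S)\setminus\mathcal V(S+\delta)\}.$$

Thus $D$ counts the incumbents that $\delta$ evicts, and $Y$ measures the candidates that it shuts out.

*Proposition 4:* Under Assumptions 1 and 2, with $S=[m]$ and $\delta=\delta_{m+1}$,

$$\mathbb P^{m+1}\{\delta\in\mathcal T_s(S),\ (m+1)Y<D-2\gamma\}\le(1+e)e^{-L}\frac\sigma{m+1}. \tag{9}$$

□

*Proof:* Let $T=[m+1]$, $I=I(T)$, $n=m+1-|I|$ and $v^*=\mathbb P\{\mathcal V(T)\}$. For $j\in I$, define $D_j$ and $Y_j$ by treating $j$ as a newcomer to $T\setminus\{j\}$. Call $j$ *bad* if it is counted in (3) and $(m+1)Y_j<D_j-2\gamma$. By exchangeability, it suffices to show that the expected number of bad agents is at most $(1+e)e^{-L}\sigma$.

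A bad agent has $n\ge D_j>2\gamma$. It also satisfies at least one of

$$(m+1)v^*\ge|I|+\gamma,\qquad\frac{nY_j}{1-v^*}\le D_j-\gamma. \tag{10}$$

Indeed, if both fail, then $(m+1)Y_j\ge(D_j-\gamma)(n-\gamma)/n\ge D_j-2\gamma$. By (3) and (7), the first alternative contributes at most $\sigma e^{-L}$ bad agents on average.

For the second alternative, condition on the set $I$ and on the tuples of its agents, with $n\ge1$. By (6), the other $n$ agents are i.i.d. with law $\mu=\mathbb P\{\,\cdot\mid\Delta\setminus\mathcal V(I)\}$. For $j\in I$ and a sample $U$ from $\mu$ of any size, put $U_j=(I\setminus\{j\})\cup U$ and

$$\operatorname{supp}_j(U)=I(U_j)\cap U,\qquad\mathcal N_j(U)=\mathcal V(U_j).$$

By Proposition 1 this is a support rule, and the property $\mathcal G_j=\{|I(U_j)\cap I|\le s\}$ depends only on $\operatorname{supp}_j(U)$. For $U=T\setminus I$, the rule has $k=D_j$ and $v=Y_j/(1-v^*)$.

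By (8), the second alternative contributes on average at most

$$e^{1-L}\sum_{j\in I}\mu^{n+r}\{\mathcal G_j\}$$

bad agents. A sample $U$ from $\mu$ almost surely satisfies $I(I\cup U)=I$. So (3), applied to the pool $I\cup U$, bounds the sum by $\sigma$. ∎

*Theorem 2:* Fix $m\ge1$ and $\beta\in(0,1)$, and let $L=\ln(5/\beta)$. Under Assumptions 1 and 2,

$$\mathbb P^m\Big\{W_{m,s}\le\frac{2(s+1)+3\sqrt{2pL}+6L}{m}\Big\}\ge1-\beta. \tag{11}$$

□

*Proof:* Let $S=[m]$ and $k=|I(S)|$. Rank the candidates $\delta\in\mathcal V(S)$ by

$$R(\delta)=\mathbb P\{\delta'\in\mathcal V(S):\ J(S+\delta')\le J(S+\delta)\}.$$

As for any distribution function,

$$\mathbb P\{\delta\in\mathcal V(S):\ R(\delta)\le u\}\le u\qquad\text{for all }u\ge0. \tag{12}$$

We claim that $\delta$ cannot shut out a candidate $\delta'$ with $J(S+\delta')\le J(S+\delta)$, provided that $S+\delta+\delta'$ is regular. Suppose that $\delta'\notin\mathcal V(S+\delta)$. Then

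$$J(S+\delta+\delta')=J(S+\delta)\ge J(S+\delta')\ge J(S+\delta+\delta'),$$

so Proposition 1 gives $I(S+\delta)=I(S+\delta+\delta')=I(S+\delta')$. The first set contains the agent $\delta$ and the last does not, a contradiction. Hence, for almost every $S$ and $\delta\in\mathcal V(S)$,

$$R(\delta)\le V_m-Y. \tag{13}$$

Let $\mathcal E$ be the set of $\delta\in\mathcal T_s(S)$ with $(m+1)Y<D-2\gamma$. By (7), (9) and Markov's inequality, both

$$mV_m\le k+\gamma\qquad\text{and}\qquad\mathbb P\{\mathcal E\}\le\sigma/m$$

hold outside an event of probability at most $(2+e)e^{-L}\le\beta$. Assume that they hold.

Every $\delta\in\mathcal T_s(S)$ has $D\ge k-s$. By (13), almost every $\delta\in\mathcal T_s(S)\setminus\mathcal E$ therefore satisfies

$$R(\delta)\le\frac{k+\gamma}m-\frac{k-s-2\gamma}{m+1}\le\frac{\sigma+3\gamma}m,$$

where we used $k\le m$. Now (12) gives $W_{m,s}\le(2\sigma+3\gamma)/m$, which is the bound in (11). ∎

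### D. Interpretation

In a charging problem of the form (1), there is one resource for each pair of a time slot and a network constraint, so $p$ can be large. The operator may accept frequent small revisions, yet wish to avoid replacing nearly all the companies it serves at once.

For fixed $s$ and $\beta$, a pool of order $\sqrt p/\varepsilon$ agents certifies that a takeover has probability at most $\varepsilon$. The certificate of [3] needs order $p/\varepsilon$. For example, take $p=10^4$, $m=10^5$ and $\beta=10^{-6}$. Then (11) gives $W_{m,0}\le0.018$, while the bound of [3] is about $0.1$.

## V. WORST-CASE POPULATIONS

Let $\beta\in(0,1/2]$ and $\ell=\ln(1/\beta)$, and define

$$\Psi=\min\Big\{\frac\sigma\beta,\ \sigma+\sqrt{p\ell}+\ell\Big\}. \tag{14}$$

Theorems 1 and 2 show that, with confidence $1-\beta$, the probability $W_{m,s}$ is at most an absolute constant times $\Psi/m$. We now construct populations that attain this order.

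### A. A separable population

Split the resources into $\sigma$ nonempty groups. Let $b$ be the all-ones vector and let every $A_i$ be the identity matrix. Each agent draws one unit cost per group, independently and uniformly from $[0,1]$. Assumptions 1 and 2 hold, and each group goes to its cheapest agent.

If a newcomer wins a group, at most $s$ incumbents remain. So the left-hand side of (4) equals $1-(m/(m+r))^\sigma$. Thus (4) is an equality for $s=0$, and the ratio of its two sides tends to one as $m\to\infty$ for fixed $s$ and $r$.

Furthermore, $X=-m\ln(1-W_{m,s})$ is a sum of $\sigma$ independent standard exponential variables. We have $\Pr\{X>\ell/2\}\ge\sqrt\beta>\beta$. Also $\Pr\{X>\sigma/2\}>1/2$, by Markov's inequality for a Poisson variable of mean $\sigma/2$. Hence, for large $m$,

$$\mathbb P^m\{mW_{m,s}>(\sigma+\ell)/4\}>\beta. \tag{15}$$

### B. A random network

Fix integers $z\ge\sigma$ and $1\le w\le z$. A *network* has layers of vertices numbered $0,\dots,z$. Its arcs of *level* $t$ go from layer $t-1$ to layer $t$. It has $w$ sources in layer $0$ and $w$ sinks in layer $z$. A *route* is a directed path from a source to a sink.

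Place on each arc an independent Poisson number of agents, with mean $\ln2$. An arc is *free* if it carries no agent, which has probability $1/2$, and *blocked* otherwise. Let $F^+$ be the set of vertices reachable from a source along free arcs. Let $F^-$ be the set of vertices from which a sink is reachable along free arcs. The configuration is *good* if:

- (G1) there is exactly one free route;
- (G2) each of $F^+$ and $F^-$ has fewer than $4w$ vertices in every layer;
- (G3) the arcs from $F^+$ to $F^-$ carry at most $s$ agents in total.

*Proposition 5:* There is a network whose configuration is good with probability greater than $(\sigma/z)e^{-50z/w}$. □

*Proof:* Put $q=e^{-22z/w}$, and give each layer $H=\lceil40z^3/(\sigma q)\rceil$ vertices. Let the arcs of each level consist of two uniformly random perfect matchings, labelled $0$ and $1$. All matchings are independent, and parallel arcs are allowed.

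The expected number of free routes is $w^2/H$. Condition on a particular labelled route $Z$ being present and free. Call a path *lateral* if it uses no arc of $Z$.

*Conditions (G1) and (G3).* A *detour* is a lateral path of positive length that starts at a source or on $Z$, and ends at a sink or on $Z$. A second free route contains a free detour. A blocked arc from $F^+$ to $F^-$ is the only blocked arc of some detour.

There are at most $4z^2$ pairs of endpoints. If the endpoints are $d$ layers apart, there are $2^d$ label sequences. Each gives a lateral path with the prescribed end with probability at most $1/(H-1)\le2/H$, as one sees by exposing its last level.

The expected number of free detours is therefore at most $8z^2/H$. The expected number of agents counted in (G3) is at most

$$4z^2\cdot\frac2H\cdot2z\ln2\le\frac{12z^3}H.$$

Since $\sigma\le z$, one of (G1) and (G3) fails with probability at most $20z^3/(\sigma H)\le q/2$.

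*Condition (G2).* Fix the network. We use Harris' inequality [15], which says that increasing events in independent variables are positively correlated. The events intersected below are all increasing in the set of blocked arcs.

Let $\pi_d$ be the largest probability, over all vertices, that a free lateral path of length $d$ starts there. Harris' inequality gives $\pi_{d+1}\le1-(1-\pi_d/2)^2$. By induction, $\pi_d\le4/(d+4)$.

Call the sources and the vertices of $Z$ *roots*. There are $w+z$ roots, and every vertex of $F^+$ is reached from a root by a free lateral path, possibly of length zero. Put the sources in one group. Split the remaining roots into groups of $w$ consecutive layers, the last possibly shorter. This gives at most $3z/w$ groups.

For a given group, let $X_t$ be the number of free lateral paths from its roots to layer $t$, plus the number of its roots in later layers. Each path has on average at most one free lateral continuation. Thus $X_t$ is a nonnegative supermartingale with $X_0\le w$, and $\max_tX_t<2w$ with probability at least $1/2$.

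Consider the event that this holds for every group and that no root starts a free lateral path of length $w$. Its probability is at least

$$2^{-3z/w}(1+4/w)^{-(w+z)}\ge e^{-11z/w}.$$

On this event at most two groups contribute to any layer, so $F^+$ satisfies (G2). The same argument applies to $F^-$ with the arcs reversed. By Harris' inequality, (G2) has probability at least $q$.

*Conclusion.* The configuration is good with conditional probability at least $q/2$. A good configuration has exactly one free route, so we may sum over $Z$. The unconditional probability is at least

$$\frac{w^2}H\cdot\frac q2\ge\frac{\sigma}{82z}\Big(\frac wz\Big)^2e^{-44z/w}>\frac\sigma z\,e^{-50z/w}.$$

Some network achieves at least this average. ∎

### C. From the network to a resource sharing program

The network has too many arcs for each to have its own resource. We will use only $8w$ resources per level, which suffices because of (G2).

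*Proposition 6:* Let $z\ge\sigma$, $1\le w\le z$ and $p\ge8wz+1$. For every sufficiently large $m$, there are $b$ and $\mathbb P$ satisfying Assumptions 1 and 2 such that

$$\mathbb P^m\Big\{W_{m,s}>\frac z{2m}\Big\}\ge\frac\sigma z\,e^{-50z/w}. \tag{16}$$

□

*Proof:* Take the network of Proposition 5.

*Step 1: compressed flows.* Let $\mathcal Y$ be the convex hull of $0$ and the incidence vectors of all routes. Give the arcs distinct positive numbers $\xi_a$. Define a linear map $\Pi$ into $\mathbb R^p$ as follows:

- its first coordinate is the sum of $y_a$ over the arcs of level $1$;
- for each level, it has the $8w$ coordinates $\sum_a\xi_a^jy_a$, $j=0,\dots,8w-1$, where the sum runs over that level;
- any remaining coordinates are zero.

The agent *types* are the arcs and two further types: *in*, of level $0$, and *out*, of level $z+1$. Associate with them the polytopes

$$Q_{\rm in}=Q_{\rm out}=\Pi\mathcal Y,\qquad Q_a=\Pi\{y\in\mathcal Y:\ y_a=0\}.$$

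All of them contain $0$, and their points have first coordinate in $[0,1]$.

Consider a configuration satisfying (G2), and let $1\le t\le z+1$. Suppose that $\lambda$ lies in $Q_{\rm in}$ and in $Q_a$ for every blocked arc $a$ of level less than $t$. We claim that every preimage $y\in\mathcal Y$ of $\lambda$ vanishes on all these arcs.

We argue by induction on the level $j<t$. If all preimages vanish on the blocked arcs below level $j$, then at level $j$ they are supported on arcs whose tail is in $F^+$. There are fewer than $8w$ such arcs, and the corresponding Vandermonde columns are independent. So all preimages agree at level $j$. For each blocked arc of that level, one preimage vanishes on it, and hence all do. This proves the claim, which has two consequences:

- (i) $\lambda\in Q_a$ for every arc $a$ of level $t$ whose tail is not in $F^+$;
- (ii) if $t=z+1$ and no route is free, then $\lambda=0$.

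The mirror image of (i) also holds, with higher levels, heads and $F^-$ in place of lower levels, tails and $F^+$.

*Step 2: the agents.* Let $d$ denote distance in the maximum norm. Hoffman's error bound for polyhedra [16] gives a constant $K\ge1$ such that, for every nonempty set $\Theta$ of types and every $\lambda$,

$$d\Big(\lambda,\bigcap_{a\in\Theta}Q_a\Big)\le K\max_{a\in\Theta}d(\lambda,Q_a). \tag{17}$$

For a small $\eta>0$, an agent of type $a$ and level $t$ imposes the dual constraint

$$d(\lambda,Q_a)\le\tau_t(\lambda_1):=\eta\big[\lambda_1(2K)^t+(1-\lambda_1)(2K)^{z+1-t}\big]. \tag{18}$$

The left-hand side is a maximum of finitely many affine functions. Writing one inequality for each of them puts (18) in the form $c_a^\top+\lambda^\top A_a\ge0$, which defines the agent's tuple. If (18) is strict at a dual optimum, complementary slackness shows that the agent has no share.

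Take $b=(-1,0,\dots,0)^\top$, so that the dual maximizes $\lambda_1$. For small $\eta$, the set defined by (18) contains $Q_a$ and lies within distance $O(\eta)$ of it. Here and below, the implied constants do not depend on $\eta$.

*Step 3: incumbents before the arrival.* Consider a pool that contains both *in* and *out* and whose arc agents form a good configuration, with free route $Z$. The image of $Z$ under $\Pi$ is dual feasible. So every dual optimum has $\lambda_1=1+O(\eta)$, and therefore $\tau_t=\eta(2K)^t+O(\eta^2)$. For small $\eta$ and all $t\ge1$,

$$K\max_{j<t}\tau_j<\tau_t.$$

By (i) and (17), constraint (18) is strict for every blocked arc whose tail is not in $F^+$. It is also strict for *out*, since $Q_{\rm out}=Q_{\rm in}$. Thus every incumbent either has type *in* or sits on an arc with tail in $F^+$.

*Step 4: incumbents after the arrival.* Add an agent whose type is an arc of $Z$. No free route remains. The two reachable sets only shrink, so (G2) still holds. By (ii) and (17), every dual feasible point has $\lambda=O(\eta)$. The optimal cost falls from $1+O(\eta)$ to $O(\eta)$, so the newcomer is admitted.

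Now $\tau_t=\eta(2K)^{z+1-t}+O(\eta^2)$, which reverses the order of the tolerances. By the mirror image of Step 3, every agent with a share either has type *out* or sits on an arc with head in $F^-$. An agent with a share both before and after the arrival therefore sits on an arc from $F^+$ to $F^-$. By (G3), there are at most $s$ such agents.

*Step 5: enforcing the assumptions.* Fix $\eta$. Move $b$ slightly, so that it lies in no proper subspace spanned by columns of the matrices $A_a$. Add to every cost entry of every agent an independent variable, uniform on $[0,\eta']$.

For every nonempty pool, the dual feasible set is nonempty and compact, so the primal has a minimizer. Given the types, the costs have a density, so this minimizer is almost surely unique. It is a vertex, and by the choice of $b$ it has exactly $p$ positive entries. Thus Assumptions 1 and 2 hold.

The perturbed dual feasible set contains the original one, and is contained in the set obtained by raising all costs by $\eta'$. By compactness, as the perturbations vanish, the dual optima approach the original optimal set and the optimal values converge. There are only finitely many sets of types. So for small enough perturbations, the strict inequalities and the fall in cost in Steps 3 and 4 persist.

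*Step 6: the population.* Give each arc type probability $(\ln2)/m$, and split the remaining probability equally between *in* and *out*. As $m\to\infty$, both of these types appear with probability tending to one. The arc counts converge in total variation to independent Poisson variables of mean $\ln2$.

When both types appear and the configuration is good, each of the $z$ arc types of $Z$ causes a takeover. Then $W_{m,s}\ge z(\ln2)/m$, and (16) follows from Proposition 5. ∎

### D. Tightness

*Theorem 3:* There is an absolute constant $\kappa>0$ with the following property. Let $0\le s<p$ and $\beta\in(0,1/2]$, and suppose that

$$\beta\le\sigma^2/p\qquad\text{or}\qquad\beta\ge\sigma/\sqrt p.$$

Then, for every sufficiently large $m$, there are $b$ and $\mathbb P$ satisfying Assumptions 1 and 2 such that

$$\mathbb P^m\{W_{m,s}>\kappa\Psi/m\}>\beta.$$

The population depends on $m$, and its agents may have many decision variables. □

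*Proof:* Let $\alpha=e^{-51}$ and $\kappa=\alpha/8$. We have not tried to optimize these constants.

*Case $\beta\ge\sigma/\sqrt p$.* If $\beta>\alpha$, then $\Psi\le\sigma/\alpha$ and (15) suffices. Otherwise take $z=w=\lfloor\alpha\sigma/\beta\rfloor$. Then $z\ge\sigma$ and $9z^2\le p$, so Proposition 6 applies. The probability in (16) is at least $e\beta$, and $z/2\ge\kappa\Psi$.

*Case $\beta\le\sigma^2/p$.* If $\alpha\sqrt{p\ell}<\sigma+\ell$, then $\Psi\le2(\sigma+\ell)/\alpha$ and (15) suffices. Otherwise $\ell\le\alpha^2p$, and we take

$$z=\lfloor\alpha\sqrt{p\ell}\rfloor,\qquad w=\min\{z,\lfloor p/(9z)\rfloor\}.$$

Then $\sigma\le z\le p/9$ and $9wz\le p$, so Proposition 6 applies. Moreover $z/w\le1+18\alpha^2\ell$ and $\sigma\ge\sqrt{\beta p}$. The probability in (16) is therefore at least

$$\frac{\sqrt\beta}{\alpha\sqrt\ell}\,e^{-50-900\alpha^2\ell}\ge e\beta,$$

because $\sqrt\ell\le e^{\ell/4}$ and $900\alpha^2\le1/4$. Finally, $\Psi\le2\sqrt{p\ell}$ gives $z/2\ge\kappa\Psi$. ∎

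Theorem 3 covers every $\beta\le\min\{1/p,1/2\}$. In the remaining window $\sigma^2/p<\beta<\sigma/\sqrt p$, we still have a lower bound of order $\sqrt p/m$. It follows from Theorem 3 at level $\sigma/\sqrt p$, or from (15) if that level exceeds $1/2$. In this window our upper and lower bounds differ by a factor $O(\sqrt{\ln p})$.

### E. The role of nondegeneracy

Choose $b,a_1,\dots,a_{2p}\in\mathbb R^p$ so that any $p$ of these vectors are independent. An ordinary agent owns only the column $b$, with a cost uniform on $[1,2]$. An agent of special type $j$ owns the column $b$ with a cost uniform on $[3,4]$, and the columns $\pm a_j$ with costs uniform on a tiny positive interval. All costs are independent, and each special type has probability $(\ln2)/m$. Assumption 1 holds.

For large $m$, exactly $p-1$ special types are present with probability of order $p^{-1/2}$. In that case the cheapest ordinary agent supplies all of $b$, and each of the $p+1$ missing types would evict it. Hence $W_{m,0}\ge(p+1)(\ln2)/m$ with probability of order $p^{-1/2}$. For large $p$, both (5) and (11) therefore fail without Assumption 2.

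## VI. CONCLUDING REMARKS

For resource sharing programs with a unique and nondegenerate solution, we bounded the probability that a new agent leaves at most $s$ incumbents with a share. Its mean is at most $(s+1)/(m+1)$ for any number of resources. Its high-confidence bound grows like $\sqrt p$, and for large $m$ this growth is attained by populations whose agents have many variables.

Two questions remain open. The first is to close the factor $\sqrt{\ln p}$ in the window $\sigma^2/p<\beta<\sigma/\sqrt p$. The second concerns agents with a single decision variable, for which Theorems 1 and 2 hold but we do not know whether the term $\sqrt{p\ln(1/\beta)}$ is necessary.
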